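\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\bf Linear Error Propagation in Finite-Horizon Reinforcement Learning of the Most Probable Transition Pathway}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
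Noise can drive a nonlinear system from one metastable state to another, and the most probable route minimizes the Onsager--Machlup action. Guo, Gao, Zhang, Han and Duan compute this route by an actor--critic method with terminal prediction (TP-DDPG). Their convergence theorem assumes contracting dynamics and bounds the error at step $n$ by the power $1/(2n)$ of the estimation, approximation and initialization errors. We modify the updates and prove, for systems with additive noise, a bound that is linear in the estimation and approximation errors and has no initialization term. It needs no contraction, no convexity of the action and no continuity of the optimal feedback, and it also controls the cost of the learned policy. With $K$ neurons and $M$ trajectories, the estimation error is $K/M$ up to logarithms. For a prescribed endpoint we give a second scheme, whose error constant is independent of the time step. On average over the starting point, the error of the learned pathways is at most a constant times the square root of these bounds, without any uniqueness or nondegeneracy assumption. Two examples show why the updates must be changed and why Lipschitz and contraction assumptions alone are not enough.
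\end{abstract}

\section{Introduction}

Many systems in chemistry, biology and climate science stay near one metastable state for a long time and then, pushed by noise, move to another. The route of such an event is described by the action functional of Onsager and Machlup \cite{OM,DB}, whose minimizers are called most probable transition pathways. Heymann and Vanden-Eijnden \cite{HV} minimize the related small-noise action over curves. Wan et al.\ \cite{WYZ} and Hong et al.\ \cite{HJS} prove the convergence of finite element and finite difference minimum action methods.

Guo et al.\ \cite{Guo} treat the problem by reinforcement learning. Their algorithm TP-DDPG extends the deep deterministic policy gradient method \cite{DDPG} to a horizon of $N$ steps. A critic $\hat Q_n$ estimates the remaining running cost, and the terminal cost $g$ is evaluated at the state $X_N^{n,A}$ predicted by the actor $A$. With $V_n$ the optimal value, their Theorem 4.8 has the form
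\begin{equation}\label{old}
\begin{aligned}
\inf_A\E\big|\hat Q_n(X_n,A(X_n))&+g(X_N^{n,A})-V_n(X_n)\big|\\
&=\mathcal O_{\mathbb P}\Big((\text{estimation})^{\frac1{2n}}+(\text{approximation})^{\frac1{2n}}+(\text{error of }\hat Q_0)^{\frac1{2n}}\Big).
\end{aligned}
\end{equation}
For $M$ trajectories the first term is no smaller than $M^{-1/(4n)}$, and the last term is not estimated. The left side contains an infimum over actors, so it does not describe the learned pathway. The theorem also assumes that the one-step dynamics is a contraction, which rules out two metastable states. Moreover, Section \ref{ex1} shows that \eqref{old} can fail for the recursion analyzed in \cite{Guo}, so a stronger theorem has to modify that recursion.

Other error bounds for fitted dynamic programming do not give a linear estimate in this setting. Hur\'e et al.\ \cite{Hure}, whose analysis is the model for \eqref{old}, assume bounded transition densities, and their exponent for the Hybrid-Now algorithm deteriorates with the horizon. Munos and Szepesv\'ari \cite{MS} obtain linear propagation by assuming bounded density ratios between the laws generated by policies and the law of the data. Hau{\ss}mann et al.\ \cite{HCK} note that the state--action versions of these ratios are infinite for deterministic policies under Gaussian exploration. For deterministic dynamics with restarts, a Bellman-complete class and Lipschitz residuals, they obtain the rate $M^{-1/(d_S+d_A+2)}$ and a matching lower bound. Here $d_S,d_A$ are the state and action dimensions, and rewards may be noisy. Duan and Wainwright \cite{DW} obtain the rate $1/M$ under stability conditions, which they verify for linear features with curvature. Bokanowski et al.\ \cite{BCSW} estimate the error of neural feedback laws for degenerate dynamics through Lipschitz near-optimal policies, whose constants may have to grow when the optimal feedback is discontinuous.

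Our approach comes from the theory of Hamilton--Jacobi equations. Value functions of smooth variational problems are semiconcave \cite{CS}, and minimizing curves cannot merge before the final time; see Mather \cite{Mather} and \cite[Chapter 8]{Villani}. Lin and Tadmor \cite{LT} derive $L^1$ stability from semiconcavity, and Guermond and Popov \cite{GP} minimize residuals in $L^1$. Kunisch and V\'asquez-Varas \cite{KV1,KV2} bound averaged closed-loop costs of semiconcave approximations and construct approximations that preserve semiconcavity. Berthier et al.\ \cite{BKB} use semiconcavity to study the density carried by an optimal flow. We bring these ideas into the statistical analysis of an actor--critic method. We restrict the actor to maps that do not collapse the state space, and we prove that this restriction is compatible with approximating the optimal feedback. A bound on state density ratios is then a consequence of Gaussian exploration. This works even for the terminal cost $\lambda|x-X_T|$, which is not semiconcave.

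Our contributions are the following.
\begin{itemize}
\item For a modified TP-DDPG we replace the exponent $1/(2n)$ by $1$ and reduce the estimation error to $K\log(MK\gamma)/M$, where $K$ and $\gamma$ bound the width and the weights of the networks. The initialization term and the contraction assumption disappear, and the bound holds for the learned actor and its true cost (Theorem \ref{main1}).
\item For an exactly prescribed endpoint we give a scheme with a linear bound whose constant is independent of $N$. Its approximation error tends to zero uniformly in $N$ (Theorem \ref{main2} and Lemma \ref{approx}).
\item We bound the distance from the learned pathways to the most probable ones, including those of the continuous-time problem, and we bound the error at the initial state $X_0$ (Corollary \ref{paths}).
\end{itemize}
Section 2 states the control problem and Section 3 the two algorithms. Section 4 contains the convergence analysis, Section 5 gives three examples, and Section 6 concludes. The lemmas are proved in the appendices.

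\section{Mathematical Setup}

We study the equation $dX=b(X)\,dt+\sigma\,dB_t$ in $\R^d$ on $[0,T]$, where $\sigma$ is a constant invertible matrix. After replacing $X$ by $\sigma^{-1}X$ we may take $\sigma=I$. The two states of interest are $X_0$ and $X_T$.

\subsection{Onsager--Machlup Action Functional}

Put $U=\frac12\nabla\cdot b$. The action of a curve $Z$ on $[t,T]$ is
\begin{equation}\label{action}
S^{OM}_t(Z)=\int_t^T\Big[\tfrac12|\dot Z-b(Z)|^2+U(Z)\Big]ds .
\end{equation}
A most probable transition pathway from $(t,x)$ is a minimizer with $Z(t)=x$ and $Z(T)=X_T$. There may be several. The proofs never use the relation between $U$ and $b$, so they also cover the Freidlin--Wentzell action, for which $U=0$.

\subsection{Formulation of the Optimal Control Problem}

Writing $\dot Z=b(Z)+u$ gives a control problem with running cost $f(x,u)=\frac12|u|^2+U(x)$. We consider two kinds of terminal cost.
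\begin{itemize}
\item[(P)] \emph{Penalized endpoint.} The function $g$ is $\lambda$-Lipschitz. An example is the penalty $\lambda|x-X_T|$ of \cite{Guo}.
\item[(E)] \emph{Exact endpoint.} Here $g(X_T)=0$, and $g=+\infty$ elsewhere.
\end{itemize}

\section{Reinforcement Learning Framework}

\subsection{Definition}

Let $N\ge2$, $h=T/N$, $t_k=kh$ and $\tau_k=T-t_k$. States and actions belong to $\R^d$. The transition and the one-step cost are
\[
F(x,a)=x+h\,(b(x)+a),\qquad r(x,a)=h f(x,a).
\]
A \emph{path} from $(k,x)$ is a sequence $x_k=x,x_{k+1},\dots,x_N$. Its actions $a_j$ are determined by $x_{j+1}=F(x_j,a_j)$, and its cost is $\sum_{j=k}^{N-1}r(x_j,a_j)+g(x_N)$. Let $V_k(x)$ be the least cost, and let $a_k^{opt}(x)$ be a Borel choice of an optimal first action. The advantage
\[
\Gamma_k(x,a)=r(x,a)+V_{k+1}(F(x,a))-V_k(x)
\]
is nonnegative and vanishes at $a_k^{opt}(x)$.

The buffer consists of $M$ independent copies $(X_k^{(m)})_k$ of an exploratory trajectory $(X_k)_k$ started at $X_0$. Learning at step $k$ takes place in a ball $D_k$, specified in Section 4, which plays the role of the compact state space of \cite{Guo}. For $1\le k\le N-1$ we write
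\[
\|\varphi\|_k=\E\big[|\varphi(X_k)|\mathbf 1_{D_k}(X_k)\big],\qquad
\hE_k\varphi=\frac1M\sum_{m=1}^M\varphi(X_k^{(m)})\mathbf 1_{D_k}(X_k^{(m)}).
\]
In $\|\cdot\|_k$ the trained networks are held fixed.

\subsection{Terminal Prediction}

An actor is a sequence $A=(A_k)$ of feedback maps. Let $X_j^{k,A}(x)$ be the state that it reaches at step $j$ from $(k,x)$, and let $J_k^A(x)$ be the cost of this path. The terminal prediction is $G_k^A(x)=g(X_N^{k,A}(x))$, with $G_N^A=g$.

A critic is a sequence $(\Phi_k)$ with $\Phi_N=0$, where $\Phi_k(x)$ estimates the running cost that remains from $(k,x)$. It defines the state--action critic and the actor loss
\begin{equation}\label{QL}
\hat Q_k(x,a)=r(x,a)+\Phi_{k+1}(F(x,a)),\qquad L_k(x,a)=\hat Q_k(x,a)+G^A_{k+1}(F(x,a)).
\end{equation}
A stored transition from $x$ and its cost determine $b(x)$ and $U(x)$. Hence $\hat Q_k(x,a)$ can be evaluated for every action $a$ at every state of the buffer.

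\subsection{TP-DDPG with Non-Collapsing Actors}

In case (P) the buffer is generated by $X_{k+1}=F(X_k,\pi_k(X_k)+\xi_k)$. Here $\pi$ is any fixed Borel policy, and the $\xi_k\sim\mathcal N(0,\sigma_{act}^2I)$ are independent, with $\sigma_{act}>0$. Fix $\theta\in(0,\frac12]$. A feedback map $A$ is \emph{non-collapsing} at step $k$ if
\begin{equation}\label{NC}
|F(x,A(x))-F(x',A(x'))|\ge\theta|x-x'|\qquad(x,x'\in D_k).
\end{equation}
This stops the actor from steering many states into a small set on which the critic is wrong. It allows arbitrarily large Lipschitz constants, which are needed near a discontinuity of $a^{opt}$. The network classes $\cA_k$ and $\cQ$ in Algorithm \ref{alg1} are specified in Section 4.

\begin{algorithm}[ht]
\caption{TP-DDPG with non-collapsing actors, case (P)}\label{alg1}
\KwIn{The buffer, a tolerance $\eps^{opt}\ge0$, arbitrary $\hat a_k\in\cA_k$ and $\hat\Phi_k\in\cQ$, and $\hat\Phi_N=0$.}
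\For{each episode}{
\For{$k\leftarrow1$ \KwTo $N-1$}{
Form $\hat Q_k$ and $L_k$ by \eqref{QL} from the current networks of index greater than $k$\;
Choose $\hat a_k\in\cA_k$ minimizing $A\mapsto\hE_k L_k(\cdot,A(\cdot))$ within $\eps^{opt}$\;
Choose $\hat\Phi_k\in\cQ$ minimizing $\Phi\mapsto\hE_k|\hat Q_k(\cdot,\hat a_k(\cdot))-\Phi|$ within $\eps^{opt}$\;
In both updates, keep the current network if it already meets the tolerance\;
}}
\end{algorithm}

\subsection{A Pinned Scheme for the Exact Endpoint}

In case (E) all paths converge to $X_T$, and the data must follow them. For $k<N$ we use the coordinates
\begin{equation}\label{coord}
x=X_T+\tau_ky,\qquad a=-y-b(x)+\tau_{k+1}w,\qquad\text{so that}\qquad F(x,a)=X_T+\tau_{k+1}(y+hw).
\end{equation}
Let $y_0=(X_0-X_T)/T$. The buffer is generated with $w_0=\xi_0/h$ and $w_k=\xi_k/\sqrt{hT}$ for $k\ge1$, where the $\xi_k$ are independent standard Gaussian vectors. Thus the trajectories head for the target, with Gaussian action noise that is large at the first step. The $y$-coordinate of $X_k$ has the law $\mathcal N(y_0,(1+\frac{k-1}N)I)$.

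With a constant $\bar c$ fixed in Section 4, put
\[
\mathbb W(y)=\{w:|w|\le\bar c(1+|y|)\},\qquad 1+R_k=(2+|y_0|)e^{\bar ct_k},\qquad D_k=\{x:|y|\le R_k\}.
\]
Let $\mathbb A_k(x)$ be the set of actions \eqref{coord} with $w\in\mathbb W(y)$. These actions lead from $D_k$ into $D_{k+1}$, where $D_N=\{X_T\}$.

The actor is given by $w=\psi_k(y)$ and the critic by $\Phi_k(x)=\phi_k(y)$, where $\psi_k,\phi_k$ are networks and $\phi_N=0$. Fix $\kappa,H>0$. The pair is \emph{admissible} if, for $1\le k\le N-1$, $|y|,|y'|\le R_k$ and $w\in\mathbb W(y)$,
\begin{equation}\label{adm}
\begin{gathered}
\psi_k(y)\in\mathbb W(y),\qquad |y-y'+h(\psi_k(y)-\psi_k(y'))|\ge e^{-\kappa h}|y-y'|,\\
|\phi_{k+1}(y+hw)-\phi_k(y)|\le Hh .
\end{gathered}
\end{equation}
Every such actor reaches $X_T$, so $G^A_k=0$ and $L_k=\hat Q_k$. We add the temporal-difference error to the excess of the actor loss over its minimum:
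\[
\ell_k(x)=\big|L_k(x,A_k(x))-\Phi_k(x)\big|+\Big[L_k(x,A_k(x))-\min_{a\in\mathbb A_k(x)}L_k(x,a)\Big].
\]
Algorithm \ref{alg2} minimizes this loss. It uses $b$ and $U$ only at the states of the buffer.

\begin{algorithm}[ht]
\caption{Pinned actor--critic, case (E)}\label{alg2}
\KwIn{The buffer and a tolerance $\eps^{opt}\ge0$.}
Accumulate $\widehat{\mathcal L}=\sum_{k=1}^{N-1}\hE_k\ell_k$ along the stored trajectories\;
Return an admissible pair $(\hat a,\hat\Phi)$ that minimizes $\widehat{\mathcal L}$ within $\eps^{opt}$\;
\end{algorithm}

\section{Convergence Analysis}

As in \cite{Guo}, we study the estimation and approximation errors. The optimization error enters only through the tolerance $\eps^{opt}$. The analysis departs from that of \cite{Guo} in three ways.
\begin{itemize}
\item \textbf{Direction of the regression.} The recursion behind \eqref{old} fits step $n+1$ to step $n$, and so carries the initial error along. We fit step $k$ to step $k+1$, as the implemented algorithm of \cite{Guo} does. After $N-1$ forward sweeps, the output is one that a backward pass over the same buffer could produce.
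\item \textbf{One norm for both networks.} The actor update controls an $L^1$ quantity, whereas least squares requires $L^2$. Converting one into the other costs a square root at each step. The absolute loss avoids the conversion.
\item \textbf{Change of measure.} Errors are measured under the law of the buffer, but they are transported by the learned and the optimal feedback. We compare the resulting laws in Lemma \ref{transport}.
\end{itemize}

\begin{assumption}\label{ass}
The functions $b$ and $U$ are of class $C^2$. They and their first and second derivatives are bounded in norm by $\beta$, and $\beta h\le\frac12$.
\end{assumption}

This assumption holds throughout the section and the appendices. The letter $C$ denotes a constant that does not depend on $M$, the sizes or the initial values of the networks, the tolerance or the confidence level. \emph{In case (E) it depends only on $d,\beta,T,|X_0-X_T|,\kappa$ and $H$, and not on $N$.}

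\begin{lemma}[Optimal paths]\label{opt}
\begin{itemize}
\item[(i)] In case (P), $V_k$ is Lipschitz with constant $\alpha_0=e^{\beta T}(\lambda+\beta T)$, and optimal actions have norm at most $\alpha_0$.
\item[(ii)] In case (E) there is $c_0=c_0(\beta,T)$ with the following property. The actions of an optimal path from $(k,X_T+\tau_ky)$ are bounded by $c_0(1+|y|)$, and the first has the form \eqref{coord} with $|w|\le c_0(1+|y|)$. For each $\varrho$, the function $V_k$ is Lipschitz in $x$ on $\{|y|\le\varrho\}$, uniformly in $k<N$ and $N$.
\item[(iii)] In either case, take optimal paths from $(k,x)$ and $(k,x')$, where $k\le N-2$, with actions bounded by $\alpha$. Let $x_+,x_+'$ be their next states, and let $q=F(x,0)$, $q'=F(x',0)$. Then
\begin{equation}\label{mono}
(x_+-x_+')\cdot(q-q')\ge e^{-c_1h}\frac{\tau_{k+1}}{\tau_k}|q-q'|^2,\qquad c_1=2\beta+T\beta(\beta+\alpha+1).
\end{equation}
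\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{A1}.\end{proof}

All networks have one hidden layer with at most $K$ neurons, and all their parameters lie in $[-\gamma,\gamma]$, where $K,\gamma\ge2$. Actors use the ReLU activation and critics use Arctan or ReLU. The two may have different sizes, in which case $K$ and $\gamma$ bound both.

In case (E) we take $\bar c=2c_0+1$. In case (P) we fix any $R\ge1$ and put
\[
\mathbb A_k(x)=\{|a|\le\alpha_0+1\},\qquad D_k=\{|x-X_0|\le R+(\alpha_0+1+\beta)t_k\},
\]
so that these actions again lead from $D_k$ into $D_{k+1}$. The class $\cA_k$ consists of the networks that are bounded by $\alpha_0+1$ on $D_k$ and, if $k\le N-2$, satisfy \eqref{NC}. It contains the zero network. Actors with $A_k\in\cA_k$ for all $k$ are called admissible. The class $\cQ$ consists of the critic networks truncated to $[-H,H]$, for a fixed $H\ge\max_k\sup_{D_k}|V_k|+\sup_{D_N}|g|$.

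In both cases $\mathbb A_k(x)$ contains all optimal actions, and Lemma \ref{opt} gives
\begin{equation}\label{adv}
0\le\Gamma_k(x,a)\le Ch\,|a-a_k^{opt}(x)|\qquad(x\in D_k,\ a\in\mathbb A_k(x)).
\end{equation}

\begin{lemma}[Change of measure]\label{transport}
For $1\le k\le N-1$, the density of $X_k$ on $D_k$ lies between $1/(C|D_k|)$ and $C/|D_k|$. If $A$ is an admissible actor, or if $A=a^{opt}$ in case (E), then every Borel function $\varphi$ satisfies
\[
\|\varphi\circ X_k^{n,A}\|_n\le C\|\varphi\|_k\qquad(1\le n\le k\le N-1).
\]
\end{lemma}
\begin{proof}See Appendix \ref{A2}.\end{proof}

The estimation error at confidence level $1-\delta$, where $0<\delta<1$, is
\[
\eps^{esti}=\frac{K\log(MNK\gamma)+\log(1/\delta)}{M}.
\]
It comes from a standard relative deviation bound for nonnegative functions (compare \cite[Chapter 11]{GKKW}).

\begin{lemma}[Estimation error]\label{esti}
For $1\le k\le N-1$, let $\mathcal F_k$ be a family of Borel functions $D_k\to[0,1]$ indexed by a subset of $[-\gamma,\gamma]^P$. Suppose that the dependence on the index is $\Lambda$-Lipschitz for the supremum norms, with $\Lambda\ge1$. With probability at least $1-\delta$, for all $k$ and all $\varphi\in\mathcal F_k$,
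\[
\|\varphi\|_k\le2\hE_k\varphi+\epsilon,\qquad\hE_k\varphi\le2\|\varphi\|_k+\epsilon,\qquad
\epsilon=\frac{2P\log(3\gamma\Lambda M)+2\log(2N/\delta)+3}{M}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{A2}.\end{proof}

For an actor and a critic, write $e_k=\Phi_k+G_k^A-V_k$, so that $e_N=0$ on $D_N$. The approximation errors of Algorithm \ref{alg1} are
\[
\eps^{actor}=\max_{1\le k<N}\inf_{A\in\cA_k}\|A-a_k^{opt}\|_k,\qquad
\eps^{critic}=\max_{1\le k<N}\inf_{\Phi\in\cQ}\|\Phi+G_k^{\hat a}-V_k\|_k .
\]
They correspond to the two approximation terms of \eqref{old}. In $\eps^{critic}$, as on the left side of our bound, the learned actor replaces the infimum over actors. For Algorithm \ref{alg2} we use
\[
\eps^{approx}=\inf\sum_{k=1}^{N-1}\Big(h\|A_k-a_k^{opt}\|_k+\Big\|\sup_{a\in\mathbb A_k(\cdot)}|e_{k+1}(F(\cdot,a))-e_k|\Big\|_k\Big),
\]
where the infimum is over admissible pairs. The second sum is a discrete analogue of the $W^{1,1}$ seminorm of the critic's error. The next lemma shows that our constraints on the networks leave no error floor.

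\begin{lemma}[Approximation error]\label{approx}
\begin{itemize}
\item[(i)] In case (P), let $\theta\le\theta_0=\frac18e^{-c_1T}$, with $c_1$ taken at $\alpha=\alpha_0$. Then $\eps^{actor}\to0$ as the width and the weight bound of the actors tend to infinity. For fixed actor classes, $\eps^{critic}\to0$ uniformly in $\hat a$ as the width and the weight bound of the critics tend to infinity.
\item[(ii)] In case (E) there are $\kappa_0,H_0,N_0$, depending only on $d,\beta,T,|X_0-X_T|$, such that for $\kappa\ge\kappa_0$ and $H\ge H_0$ we have $\sup_{N\ge N_0}\eps^{approx}\to0$ as the widths and the weight bounds tend to infinity.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{A3}.\end{proof}

The last lemma turns a small excess cost into a small distance between paths. It replaces a nondegeneracy assumption by an average over the starting point.

\begin{lemma}[Stability of paths]\label{stab}
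Let $1\le n\le N-1$, $\alpha>0$ and $0<s\le1$. There is a function $\omega_s\ge0$ on $D_n$ with $\|\omega_s\|_n\le Cs^2$ and the following property. Let $x\in D_n$, and let $(x_j)$ be a path from $(n,x)$ with actions bounded by $\alpha$ and cost $V_n(x)+\epsilon$. Then every optimal path $(x_j^*)$ from $(n,x)$ satisfies
\[
\max_j|x_j-x_j^*|\le C\,\frac{\epsilon+\omega_s(x)}{s}.
\]
Here $C$ may also depend on $\alpha$.
\end{lemma}
\begin{proof}See Appendix \ref{A4}.\end{proof}

We now state the main results. The error of a pair $(A,\Phi)$ at step $n$ is the error of its value estimate plus the excess cost of its actor:
\[
\cE_n=\big\|\Phi_n+g(X_N^{n,A})-V_n\big\|_n+\big\|J_n^A-V_n\big\|_n .
\]

\begin{theorem}[Linear error propagation]\label{main1}
In case (P), run Algorithm \ref{alg1} for at least $N-1$ episodes from any initial networks. With probability at least $1-\delta$, its output satisfies
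\begin{equation}\label{new}
\max_{1\le n<N}\cE_n\le C\big(\eps^{esti}+\eps^{critic}+\eps^{actor}+\eps^{opt}\big).
\end{equation}
The same bound holds for $\|\hat Q_n(\cdot,\hat a_n(\cdot))+g(X_N^{n,\hat a})-V_n\|_n$.
\end{theorem}

\begin{theorem}[Uniformity in the time step]\label{main2}
In case (E), the following holds with probability at least $1-\delta$ and with $C$ independent of $N$. Every admissible pair satisfies
\begin{equation}\label{post}
\max_{1\le n<N}\cE_n\le C\big(\widehat{\mathcal L}+\eps^{esti}\big),
\end{equation}
and the output of Algorithm \ref{alg2} satisfies
\begin{equation}\label{prior}
\max_{1\le n<N}\cE_n\le C\big(\eps^{esti}+\eps^{approx}+\eps^{opt}\big).
\end{equation}
\end{theorem}

\begin{remark}
Table \ref{tab} compares the bounds. The exponent of $\eps^{critic}$ in \eqref{new} is the best one can expect, because $\eps^{critic}\le\max_n\cE_n$ by definition. By Lemma \ref{approx}, the right side of \eqref{new} tends to zero for suitably growing networks and $\eps^{opt}\to0$. The same is true of \eqref{prior}, even if $N\to\infty$ with $\log N=o(M)$. Inequality \eqref{post} applies to the admissible output of any optimizer.
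\end{remark}

\begin{table}[ht]
\centering
\caption{Comparison of the bounds. Logarithmic factors are omitted.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Stated in \cite{Guo} & Theorem \ref{main1} & Theorem \ref{main2}\\
\midrule
Estimation term, fixed networks & $M^{-1/(4n)}$ & $M^{-1}$ & $M^{-1}$\\
Exponent of approximation terms & $1/(2n)$ & $1$ & $1$\\
Initialization term & yes & no & no\\
Contraction required & yes & no & no\\
Smooth Onsager--Machlup structure required & no & yes & yes\\
Cost of the learned actor bounded & no & yes & yes\\
Constant independent of $N$ & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem \ref{main1}]
\textbf{Step 1. The sweeps stop.} The actor update at index $k$ depends only on networks of larger index. The critic update depends on those and on $\hat a_k$. By induction, the networks of index at least $N-j$ do not change after episode $j$. After $N-1$ episodes, therefore, the final networks satisfy all the minimization conditions at once.

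\textbf{Step 2. Sampling.} For $A\in\cA_k$ write $F^A=F(\cdot,A(\cdot))$ and $\Gamma_k^A=\Gamma_k(\cdot,A(\cdot))$. Consider the three families
\[
|e_k|,\qquad\Gamma_k^A,\qquad|e_{k+1}\circ F^A|
\]
on $D_k$, as all the networks involved range over their classes. These functions are bounded by $C$ and depend on at most $CK$ parameters. On a bounded set, a network is $CK\gamma^2$-Lipschitz in its input and in its parameters. Each function is built from at most $N+1$ networks and fixed Lipschitz maps, so it is $(CK\gamma)^C$-Lipschitz in the parameters.

Apply Lemma \ref{esti} to each family, with $\delta/3$. With probability at least $1-\delta$, we may then pass between $\hE_k$ and $\|\cdot\|_k$ for all these functions, at the price of a factor $2$ and a term $C\eps^{esti}$. We work on this event. From now on $e_k$ refers to the output, $E_k=\|e_k\|_k$, $E_N=0$, and $\eps$ is the sum in parentheses in \eqref{new}.

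\textbf{Step 3. The actor.} For every $A\in\cA_k$,
\begin{equation}\label{ident}
L_k(\cdot,A(\cdot))-V_k=\Gamma_k^A+e_{k+1}\circ F^A .
\end{equation}
Lemma \ref{transport} gives $\|e_{k+1}\circ F^A\|_k\le CE_{k+1}$; for $k=N-1$ both sides vanish. Hence $\hE_k|e_{k+1}\circ F^A|\le C(E_{k+1}+\eps)$ for all $A\in\cA_k$, including $\hat a_k$. The minimality of $\hat a_k$ and \eqref{ident} now give
\[
\hE_k\Gamma_k^{\hat a_k}\le\hE_k\Gamma_k^A+C(E_{k+1}+\eps)\le2\|\Gamma_k^A\|_k+C(E_{k+1}+\eps).
\]
Use \eqref{adv} and take the infimum over $A$. With $Y_k=L_k(\cdot,\hat a_k(\cdot))$, we obtain
\begin{equation}\label{actor}
\|\Gamma_k^{\hat a_k}\|_k+\hE_k|Y_k-V_k|+\|Y_k-V_k\|_k\le C(E_{k+1}+\eps).
\end{equation}

\textbf{Step 4. The critic.} Since $G_k^{\hat a}=G_{k+1}^{\hat a}\circ F^{\hat a_k}$, the loss of a critic $\Phi$ equals $\hE_k|Y_k-\Phi-G_k^{\hat a}|$. The minimality of $\hat\Phi_k$ and the triangle inequality give, for every $\Phi\in\cQ$,
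\[
\hE_k|e_k|\le2\hE_k|Y_k-V_k|+\hE_k|\Phi+G_k^{\hat a}-V_k|+\eps^{opt}.
\]
By Step 2 and \eqref{actor}, it follows that $E_k\le C(E_{k+1}+\eps)$.

\textbf{Step 5. Recursion.} Since $E_N=0$, we get $E_k\le C\eps$ for all $k$. Then \eqref{actor} proves the last assertion of the theorem. Summing advantages along the learned path gives
\[
J_n^{\hat a}-V_n=\sum_{k=n}^{N-1}\Gamma_k^{\hat a_k}\circ X_k^{n,\hat a}.
\]
Lemma \ref{transport} and \eqref{actor} bound the norm of this sum by $C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
\textbf{Step 1. Stability.} We telescope Bellman residuals along two policies, a standard device (see \cite{XJ}). Take an admissible pair. For $x\in D_k$ and $a\in\mathbb A_k(x)$, the definition of $\ell_k$ gives
\[
L_k(x,A_k(x))-\ell_k(x)\le\Phi_k(x)\le L_k(x,a)+\ell_k(x).
\]
Put $\Sigma^A=\sum_{k=n}^{N-1}\ell_k\circ X_k^{n,A}$, and define $\Sigma^{opt}$ in the same way with $a^{opt}$. Sum the left inequality along the path of $A$ and the right one along the optimal path. This gives
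\[
J_n^A-\Sigma^A\le\Phi_n\le V_n+\Sigma^{opt}\qquad\text{on }D_n .
\]
Since $V_n\le J_n^A$, both $|\Phi_n-V_n|$ and $J_n^A-V_n$ are at most $\Sigma^A+\Sigma^{opt}$. By Lemma \ref{transport},
\begin{equation}\label{sumell}
\cE_n\le C\sum_{k=1}^{N-1}\|\ell_k\|_k .
\end{equation}

\textbf{Step 2. Sampling.} On $D_k$ the actions in $\mathbb A_k(x)$ are bounded by $C$, so \eqref{adm} gives $0\le\ell_k\le Ch$. The function $\ell_k$ depends only on $\psi_k,\phi_k,\phi_{k+1}$. Lemma \ref{esti} therefore applies to $\ell_k/(Ch)$ with $P\le CK$ and $\Lambda\le N(CK\gamma)^C$. Each step contributes an error $Ch\,\eps^{esti}$, and $Nh=T$. Thus, with probability at least $1-\delta$, all admissible pairs satisfy
\begin{equation}\label{both}
\sum_k\|\ell_k\|_k\le2\widehat{\mathcal L}+C\eps^{esti},\qquad\widehat{\mathcal L}\le2\sum_k\|\ell_k\|_k+C\eps^{esti}.
\end{equation}
The first inequality and \eqref{sumell} prove \eqref{post}.

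\textbf{Step 3. Comparison.} For any admissible pair, $L_k(x,a)-\Phi_k(x)=\Gamma_k(x,a)+e_{k+1}(F(x,a))-e_k(x)$. Since $\Gamma_k\ge0$,
\[
\ell_k(x)\le2\Gamma_k(x,A_k(x))+3\sup_{a\in\mathbb A_k(x)}|e_{k+1}(F(x,a))-e_k(x)| .
\]
By \eqref{adv} and the second inequality in \eqref{both}, the infimum of $\widehat{\mathcal L}$ is at most $C(\eps^{approx}+\eps^{esti})$. Now \eqref{prior} follows from \eqref{post}.
\end{proof}

We finish with the pathways. To start one at $X_0$ itself, fix $0<s\le\min(1,T/2)$. Let $\bar W(x)$ be the mean of $\hat\Phi_1+G_1^{\hat a}$ over the ball of radius $s$ about $x$, and put
\[
\hat V_0=\min_{a\in\mathbb A_0(X_0)}\big[r(X_0,a)+\bar W(F(X_0,a))\big].
\]
Let $\hat a_0$ be a minimizer, draw $z$ uniformly from $\{|z|\le s\}$, and define the path
\[
\hat x_0=X_0,\qquad\hat x_j=X_j^{1,\hat a}\big(F(X_0,\hat a_0)+z\big)-\frac{\tau_j}{\tau_1}z\quad(1\le j\le N).
\]

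\begin{corollary}[Transition pathways]\label{paths}
The output of either algorithm has the following properties for $1\le n\le N-1$.
\begin{itemize}
\item[(i)] $\big\|\max_j|X_j^{n,\hat a}-X_j^{n,a^{opt}}|\big\|_n\le C\sqrt{\cE_n}$.
\item[(ii)] In case (E), let $x\mapsto Z^x$ be any measurable choice of most probable transition pathways from $(t_n,x)$ for the action \eqref{action}. Then
\[
\Big\|x\mapsto\max_j|X_j^{n,\hat a}(x)-Z^x(t_j)|\Big\|_n\le C\sqrt{\cE_n+h}.
\]
\item[(iii)] $|\hat V_0-V_0(X_0)|+\E_z\big[\mathrm{cost}(\hat x)-V_0(X_0)\big]\le C(s+s^{-d}\cE_1)$.
\end{itemize}
In particular, if $\cE_1\le\eps\le1$, the choice $s=\min(1,T/2)\,\eps^{1/(d+1)}$ bounds the error at $X_0$ by $C\eps^{1/(d+1)}$.
\end{corollary}

\begin{proof}
(i) Lemma \ref{stab} bounds the left side by $C(\cE_n/s+s)$ for every $s\in(0,1]$. If $\cE_n\le1$, optimize over $s$. Otherwise use that both paths are bounded by $C$.

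(ii) The control $u=\dot Z-b(Z)$ of $Z=Z^x$ satisfies the Euler--Lagrange equation $\dot u=\nabla U(Z)-Db(Z)^Tu$. For $x\in D_n$, comparison with the straight line bounds the time average of $|u|$ by $C$, and the equation then gives $\sup|u|\le C$. The actions of the sampled path $(Z(t_j))$ are the averages of $u$ over the time steps, up to $Ch$. By Jensen's inequality, its cost is at most $S^{OM}_{t_n}(Z)+Ch$. Linear interpolation of an optimal discrete path gives $S^{OM}_{t_n}(Z)\le V_n(x)+Ch$. Thus Lemma \ref{stab} applies to the sampled path with $\epsilon\le Ch$. As in (i), its distance from $X^{n,a^{opt}}$ has norm at most $C\sqrt h$. Combine this with (i).

(iii) All the balls used in the definition of $\hat V_0$ lie in $D_1$. There $V_1$ is $C$-Lipschitz and the density of $X_1$ is at least $1/C$. Hence $|\bar W-V_1|\le\eta:=C(s+s^{-d}\cE_1)$ at their centers. It follows that $|\hat V_0-V_0(X_0)|\le\eta$ and $\Gamma_0(X_0,\hat a_0)\le2\eta$. For the same reason, $\E_zJ_1^{\hat a}(\hat x_1+z)\le V_1(\hat x_1)+\eta$. Finally, subtracting $(\tau_j/\tau_1)z$ increases the cost by at most $Cs$, by \eqref{shift} below.
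\end{proof}

\section{Examples}

The first two examples use $F(x,a)=(x+a)/2$, the Euler step for $b(x)=-x$ with $h=\frac12$, together with $X_0=0$ and $g=0$. Their costs are bounded and Lipschitz and $F$ is a contraction, as assumed in \cite{Guo}.

\subsection{The Original Recursion}\label{ex1}

In the recursion behind \eqref{old}, $\hat Q_{n+1}$ is a truncated least-squares fit of $\Phi(X_{n+1},\hat a_n(X_{n+1}))$ to $\hat Q_n(X_n,a_n)-r(X_n,a_n)$, where $a_n=\hat a_n(X_n)+\xi_n$. Take $N=2$ and
\[
f(x,a)=f(x)=\frac\pi2-\arctan(x+1)+\arctan(x-1),
\]
which vanishes at $0$ and is positive elsewhere. Then $V_1=hf$ is an Arctan network, $V_0(0)=0$, and the action $0$ is optimal at $X_0$. Start from $\hat Q_0=0$ and $\hat a_0=0$. At $n=1$ the approximation and initialization terms of \eqref{old} vanish, so its right side tends to zero.

All regression targets are zero, so $\hat Q_1=0$ is an exact minimizer. For this minimizer the left side of \eqref{old} equals $h\,\E f(\xi_0/2)>0$ for every $M$. Thus \eqref{old} does not hold for all the minimizers that the recursion allows.

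\subsection{General Lipschitz Costs}

Let $N\ge3$, restrict the actions to $[-1,1]$, and explore with independent Gaussian actions conditioned on this interval. The largest possible value of $X_{N-1}$ is $m=1-2^{-(N-1)}$. For $0<s<2^{-N}$, compare the running costs
\[
f^0=0,\qquad f^1(x)=-(x-m+s)_+ .
\]
In both problems the constant action $1$ is optimal, and on the reachable states each $V_k$ is a single ReLU neuron or zero. So there is no approximation error with ReLU networks.

Among the states $X_0,\dots,X_{N-1}$, only the last can exceed $m-s$. Since
\[
m-X_{N-1}=\sum_{j=0}^{N-2}2^{-(N-1-j)}(1-a_j),
\]
this requires $1-a_j<2^Ns$ for all $j\le N-2$, an event of probability at most $(Cs)^{N-1}$. Take $s=cM^{-1/(N-1)}$ with $c$ small. With probability at least $\frac12$, the two problems produce the same buffer.

On the other hand, $V_1^0=0$, while $V_1^1(x)=-h\big(s-2^{-(N-2)}(\frac12-x)\big)_+$ for $|x|\le\frac12$. Hence $\E|V_1^1(X_1)-V_1^0(X_1)|\ge c's^2$. Every estimator of $V_1$ based on the buffer and on $F,g$ therefore has error at least $c''M^{-2/(N-1)}$ with probability at least $\frac14$ in one of the two problems. Boundedness, Lipschitz continuity and contraction alone cannot give such an estimator an exponent independent of the horizon.

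\subsection{Systems with Two Metastable States}

If $b(X_0)=b(X_T)=0$ and $X_0\ne X_T$, then $F(\cdot,0)$ has two fixed points and is not a contraction for any $h$. This is the case for the Maier--Stein drift
\[
b(x_1,x_2)=\big(x_1-x_1^3-\mu x_1x_2^2,\ -(1+x_1^2)x_2\big)
\]
studied in \cite{Guo}, with the states $(\pm1,0)$. Once this drift is cut off smoothly outside a ball containing the state space, Assumption \ref{ass} holds for every $\mu$, every positive noise intensity and all small $h$. Whenever an optimal path from a point of the $x_1$-axis leaves that axis, its mirror image is optimal too, provided the cutoff is symmetric. The results of Section 4 allow such nonuniqueness.

\section{Conclusion}

For the Onsager--Machlup control problem, an absolute temporal-difference loss and non-collapsing actors make the errors of a terminal-prediction actor--critic method propagate linearly. With a pinned endpoint the constant is independent of the time step, and the learned pathways converge on average to the most probable transition pathways.

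The results have some limits. The noise is additive and nondegenerate. The constants may grow exponentially with $d$, and that of Theorem \ref{main1} also depends on $N$. The approximation errors are shown to vanish, but no rate is claimed for them. At the single point $X_0$, our exponent is independent of $N$ but depends on $d$. We do not analyze whether gradient methods reach a given tolerance under the constraints \eqref{NC} and \eqref{adm}.

\begin{thebibliography}{99}
\bibitem{OM} L. Onsager and S. Machlup. Fluctuations and irreversible processes. \emph{Phys. Rev.} 91 (1953), 1505--1512.
\bibitem{DB} D. D\"urr and A. Bach. The Onsager--Machlup function as Lagrangian for the most probable path of a diffusion process. \emph{Comm. Math. Phys.} 60 (1978), 153--170.
\bibitem{HV} M. Heymann and E. Vanden-Eijnden. The geometric minimum action method: a least action principle on the space of curves. \emph{Comm. Pure Appl. Math.} 61 (2008), 1052--1117.
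\bibitem{WYZ} X. Wan, H. Yu and J. Zhai. Convergence analysis of a finite element approximation of minimum action methods. arXiv:1710.03471.
\bibitem{HJS} J. Hong, D. Jin and D. Sheng. Convergence analysis for minimum action methods coupled with a finite difference method. arXiv:2102.04061.
\bibitem{Guo} J. Guo, T. Gao, P. Zhang, J. Han and J. Duan. Deep reinforcement learning in finite-horizon to explore the most probable transition pathway. arXiv:2304.12994.
\bibitem{DDPG} T. Lillicrap et al. Continuous control with deep reinforcement learning. arXiv:1509.02971.
\bibitem{Hure} C. Hur\'e, H. Pham, A. Bachouch and N. Langren\'e. Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis. \emph{SIAM J. Numer. Anal.} 59 (2021), 525--557.
\bibitem{MS} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{J. Mach. Learn. Res.} 9 (2008), 815--857.
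\bibitem{HCK} M. Hau{\ss}mann, M. M. \c{C}elikok and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.
\bibitem{DW} Y. Duan and M. J. Wainwright. Taming ``data-hungry'' reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233.
\bibitem{BCSW} O. Bokanowski, J.-F. Chassagneux, M. Scaratti and X. Warin. Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis. arXiv:2607.10254.
\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{Mather} J. N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. \emph{Math. Z.} 207 (1991), 169--207.
\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
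\bibitem{LT} C.-T. Lin and E. Tadmor. $L^1$-stability and error estimates for approximate Hamilton--Jacobi solutions. \emph{Numer. Math.} 87 (2001), 701--735.
\bibitem{GP} J.-L. Guermond and B. Popov. $L^1$-approximation of stationary Hamilton--Jacobi equations. \emph{SIAM J. Numer. Anal.} 47 (2008), 339--362.
\bibitem{KV1} K. Kunisch and D. V\'asquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981.
\bibitem{KV2} K. Kunisch and D. V\'asquez-Varas. Structure preserving approximation of semiconcave functions. arXiv:2602.07770.
\bibitem{BKB} E. Berthier, Z. Kobeissi and F. Bach. A stochastic optimization approach to control-affine optimal control problems. arXiv:2609.29265.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
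\bibitem{XJ} T. Xie and N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: a theoretical comparison. \emph{UAI}, 2020.
\bibitem{Hornik} K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4 (1991), 251--257.
\bibitem{AA} G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.} 230 (1999), 259--316.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{opt}}\label{A1}

\textbf{Step 1. Perturbing a path.} Take a path from $(k,x)$ with finite cost and $|a_j|\le\alpha$. Put
\[
m_j=\nabla U(x_j)-Db(x_j)^Ta_j,\qquad I_j=h\sum_{i=k}^jm_i,\qquad p=-\frac h{\tau_k}\sum_{j=k}^{N-1}(a_j-I_j).
\]
Then $|p|\le\alpha+T\beta(1+\alpha)$. Replace $x_j$ by $x_j+\zeta_j$, where $\zeta_N=0$, and write $\dot\zeta_j=(\zeta_{j+1}-\zeta_j)/h$. The terminal cost does not change, and the new actions are $a_j+\dot\zeta_j-[b(x_j+\zeta_j)-b(x_j)]$. Summation by parts gives $\sum_jm_j\cdot\zeta_j=-\sum_jI_j\cdot\dot\zeta_j$. By Taylor's formula, the cost increases by at most
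\begin{equation}\label{taylor}
h\sum_{j=k}^{N-1}(a_j-I_j)\cdot\dot\zeta_j+\frac h2\sum_{j=k}^{N-1}\Big[\big(|\dot\zeta_j|+\beta|\zeta_j|\big)^2+\beta(\alpha+1)|\zeta_j|^2\Big].
\end{equation}
The choice $\zeta_j=(\tau_j/\tau_k)z$ gives, for every $z\in\R^d$,
\begin{equation}\label{shift}
V_k(x+z)\le\text{new cost}\le\text{old cost}+p\cdot z+\tfrac12\big(\tau_k^{-1}+c_1\big)|z|^2 .
\end{equation}

\textbf{Step 2. Part (i).} By the Bellman equation, the Lipschitz constants $l_k$ of $V_k$ satisfy $l_N\le\lambda$ and $l_k\le\beta h+(1+\beta h)l_{k+1}$. Hence $l_k\le\alpha_0$. Optimal actions exist by coercivity. Comparing an optimal $a$ with $(1-s)a$ and letting $s\downarrow0$ gives $|a|^2\le\alpha_0|a|$.

\textbf{Step 3. Part (ii).} Optimal paths again exist by coercivity. Comparison with the straight line to $X_T$ shows that the mean $\bar a$ of the $|a_j|$ is at most $|y|+\beta+2\sqrt\beta$. Stationarity in $x_j$ gives $a_j-a_{j-1}=hm_j$ for $k<j<N$. Thus $|a_i-a_j|\le\beta\tau_k(1+\bar a)$, and so $|a_j|\le c(1+|y|)$, where $c$ denotes constants depending only on $\beta$ and $T$.

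The velocities $\dot x_j=b(x_j)+a_j$ consequently differ from each other by at most $c\tau_k(1+|y|)$. Their mean is $-y$, so $|\dot x_k+y|\le c\tau_k(1+|y|)$. For $k\le N-2$ we have $\tau_k\le2\tau_{k+1}$, which bounds $w=(\dot x_k+y)/\tau_{k+1}$. For $k=N-1$ we may take $w=0$.

Now \eqref{shift} holds for an optimal path from each point of the convex set $\{|y|\le\varrho\}$, with $|p|$ bounded uniformly. Subdividing a segment into short pieces gives the Lipschitz bound.

\textbf{Step 4. Part (iii).} Put $\Psi(v)=\frac12|v|^2+hV_{k+1}(v)$. By the Bellman equation, $x_+$ minimizes $\Psi(v)-q\cdot v$, and $x'_+$ minimizes $\Psi(v)-q'\cdot v$. Inequality \eqref{shift} at $(k+1,x_+)$ bounds $\Psi(x_++z)-\Psi(x_+)$ above by a quadratic polynomial in $z$ without constant term. By minimality its linear term is $q\cdot z$, so
\[
\Psi(x_++z)\le\Psi(x_+)+q\cdot z+\frac\nu2|z|^2,\qquad\nu=1+\frac h{\tau_{k+1}}+c_1h\le e^{c_1h}\frac{\tau_k}{\tau_{k+1}} .
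\]
Compare $x_+'$ with $x_++z$, where $z=(q'-q)/\nu$. This gives
\[
\Psi(x_+')-q'\cdot x_+'\le\Psi(x_+)-q'\cdot x_+-\frac{|q-q'|^2}{2\nu}.
\]
Exchange the two paths and add the two inequalities to obtain \eqref{mono}. \qed

\section{Proofs of Lemmas \ref{transport} and \ref{esti}}\label{A2}

\textbf{Lemma \ref{transport}.} In case (P), the density of $X_k$ is a mixture of Gaussian densities with covariance $h^2\sigma_{act}^2I$. It is continuous and positive, hence bounded above and below on $D_k$. In case (E), the $y$-coordinate of $X_k$ is Gaussian with mean $y_0$ and covariance between $I$ and $2I$. Moreover $1\le R_k\le R_N$, and $R_N$ does not depend on $N$. This proves the density bounds.

Suppose that a Borel map $S:D\to D'$ satisfies $|S(x)-S(x')|\ge c|x-x'|$. Its inverse is $c^{-1}$-Lipschitz on its image, so $|S^{-1}(E)|\le c^{-d}|E|$ for Borel sets $E$. Therefore $\int_D|\varphi\circ S|\le c^{-d}\int_{D'}|\varphi|$.

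In case (P), apply this to $X_k^{n,A}:D_n\to D_k$ with $c=\theta^N$. In case (E), apply it in the $y$-coordinates. For an admissible actor, $c=e^{-\kappa T}$. For $a^{opt}$, the actions along paths from $D_n$ are bounded by $\alpha=c_0(1+R_N)$. Inequality \eqref{mono} and the bound $|q-q'|\ge e^{-2\beta h}|x-x'|$ then give $c=e^{-(c_1+2\beta)T}$, because the change of coordinates cancels the factor $\tau_{k+1}/\tau_k$. The density bounds finish the proof. \qed

\medskip
\textbf{Lemma \ref{esti}.} On $[0,1]$ we have $e^{-v}\le1-v/2$ and $e^v\le1+2v$. For a fixed $\varphi$, independence of the trajectories gives
\[
\E\exp\big(M(\tfrac12\|\varphi\|_k-\hE_k\varphi)\big)\le1,\qquad\E\exp\big(M(\hE_k\varphi-2\|\varphi\|_k)\big)\le1 .
\]
By Markov's inequality, both assertions hold for $\varphi$ with $2t/M$ in place of $\epsilon$, except with probability $2e^{-t}$.

Divide $[-\gamma,\gamma]^P$ into at most $(3\gamma\Lambda M)^P$ cubes of side at most $1/(\Lambda M)$. Choose one index in each cube that meets the index set. Take a union bound over these indices and over $k$, with $t=P\log(3\gamma\Lambda M)+\log(2N/\delta)$. Every member of $\mathcal F_k$ is within $1/M$ of a chosen one, which adds at most $3/M$. \qed

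\section{Proof of Lemma \ref{approx}}\label{A3}

Let $\chi_\eta$ be a smooth, even, nonnegative mollifier supported in $\{|z|\le\eta\}$, where $\eta\le\frac12$. We use two known facts.
\begin{itemize}
\item[(a)] Every $C^1$ function on $\R^d$ can be approximated in $W^{1,\infty}$ on a ball by networks with one hidden layer. For Arctan this is \cite[Theorem 3]{Hornik}. For ReLU, approximate by a polynomial, write it as a finite sum of polynomials of linear forms, and interpolate each of these piecewise linearly. By taking a finite net, one width and one weight bound suffice for a given accuracy on a family that is precompact in $C^1$.
\item[(b)] A bounded monotone vector field $u$ on a ball has bounded variation on every smaller concentric ball, with a bound depending only on $d$, $\sup|u|$ and the radii \cite[Section 5]{AA}. In particular $\|u(\cdot-z)-u\|_{L^1}\le C|z|$ on smaller balls.
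\end{itemize}

\textbf{Step 1. Part (i).} The map $q=F(\cdot,0)$ is a $C^2$ diffeomorphism with $|q(x)-q(x')|\ge\frac12|x-x'|$. Put
\[
A^\eta=\big((a_k^{opt}\circ q^{-1})*\chi_\eta\big)\circ q .
\]
Then $A^\eta$ is $C^2$, $|A^\eta|\le\alpha_0$, and $A^\eta\to a_k^{opt}$ in $L^1(D_k)$. Convolution in the variable $q$ preserves \eqref{mono}. For $k\le N-2$ we have $\tau_{k+1}/\tau_k\ge\frac12$, so $A^\eta$ satisfies \eqref{NC} with the constant $2\theta_0$. Any sufficiently close approximation from (a) therefore satisfies both constraints in the definition of $\cA_k$. This proves $\eps^{actor}\to0$.

For fixed actor classes, the functions $V_k-G_k^A$ on $D_k$ are equicontinuous and bounded by $H$. The Arzel\`a--Ascoli theorem and (a) give the claim about $\eps^{critic}$.

\textbf{Step 2. The actor in part (ii).} In the next three steps, estimates hold on balls of fixed radius in $y$, and the constants do not depend on $k,N,\eta,\kappa$ or $H$. We take $\psi_{N-1}=0$. For $k\le N-2$, let $w_k^*(y)$ correspond to $a_k^{opt}$ in \eqref{coord}, and put
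\[
\Theta_k(y)=y+\frac h{\tau_k}\big[b(X_T+\tau_ky)-b(X_T)\big].
\]
This is a diffeomorphism that fixes $0$ and has uniformly bounded first and second derivatives. Writing $\Delta$ for the difference between the values at two points, we have
\[
\Delta q=\tau_k\Delta\Theta_k,\qquad|\Delta\Theta_k-\Delta y|\le\beta h|\Delta y|\le2\beta h|\Delta\Theta_k| .
\]
Inequality \eqref{mono} becomes $(\Delta y+h\Delta w_k^*)\cdot\Delta\Theta_k\ge e^{-c_1h}|\Delta\Theta_k|^2$. Hence
\begin{equation}\label{osl}
\Delta w_k^*\cdot\Delta\Theta_k\ge-(c_1+2\beta)|\Delta\Theta_k|^2 .
\end{equation}
Put $\psi_k^\eta=((w_k^*\circ\Theta_k^{-1})*\chi_\eta)\circ\Theta_k$. On $\{|y|\le R_N\}$ it satisfies \eqref{osl} and $|\psi_k^\eta(y)|\le2c_0(1+|y|)$. Fact (b), applied to $w_k^*\circ\Theta_k^{-1}+(c_1+2\beta)\,\mathrm{id}$, gives $\|\psi_k^\eta-w_k^*\|_{L^1}\le C\eta$. Also, \eqref{osl} gives
\[
|\Delta y+h\Delta\psi_k^\eta|\ge\big(1-(c_1+5\beta)h\big)|\Delta y| .
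\]
For fixed $\eta$, the $\psi_k^\eta$ are bounded in $C^2$ uniformly in $k$ and $N$. By (a) they are within $\eta$ in $W^{1,\infty}$ of networks $\psi_k$ whose size does not depend on $k$ or $N$. These networks satisfy the first two conditions of \eqref{adm} if $\kappa\ge\kappa_0:=2(c_1+5\beta+1)$ and $N\ge N_0:=\max(2,\kappa_0T)$. Their contribution to $\eps^{approx}$ is at most $C\eta$.

\textbf{Step 3. Smoothing the value function.} Put $v_k(y)=V_k(X_T+\tau_ky)$, so that $v_N=0$. By Lemma \ref{opt} and \eqref{shift}, the $v_k$ are uniformly bounded, Lipschitz and semiconcave. Their Bellman equation is
\begin{equation}\label{bell}
v_k(y)=\min_{|w|\le C}\big[r_k(y,w)+v_{k+1}(y+hw)\big],
\end{equation}
where the cost $r_k$ is bounded by $Ch$ and is $Ch$-Lipschitz in $y$. In particular $|v_{k+1}-v_k|\le Ch$.

For $|z|\le\eta$, put $u_k=v_k(\cdot-z)-v_k$. Semiconcavity and (b) give $\|\nabla u_k\|_{L^1}\le C\eta$. Since $\nabla u_k$ is bounded, $\|\nabla u_k\|_{L^{2d}}\le C\eta^{1/(2d)}$. Morrey's inequality bounds $\sup_{|w|\le C}|u_{k+1}(y+hw)-u_{k+1}(y)|$ by $Ch$ times the $L^{2d}$ mean of $|\nabla u_{k+1}|$ over the ball of radius $Ch$ about $y$. By H\"older's inequality and Fubini's theorem, the integral of this supremum in $y$ is at most $Ch\eta^{1/(2d)}$.

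Subtracting \eqref{bell} at $y$ from \eqref{bell} at $y-z$ shows that $|u_k(y)-u_{k+1}(y)|$ is at most the same supremum plus $Ch\eta$. Therefore
\begin{equation}\label{w11}
\int_{|y|\le R_k}\sup_{w\in\mathbb W(y)}|u_{k+1}(y+hw)-u_k(y)|\,dy\le Ch\,\eta^{1/(2d)} .
\end{equation}
After averaging in $z$, the same bound holds with $v_k*\chi_\eta-v_k$ in place of $u_k$.

\textbf{Step 4. The critic in part (ii).} We use one linear approximation operator for all $k$, so that differences in time are approximated too. Partition $\{|y|\le R_N+1\}$ into finitely many small Borel cells $E_i$, and choose $y_i\in E_i$. By (a), choose networks $n_i$ close to $\chi_\eta(\cdot-y_i)$, and put $\Pi v=\sum_i(\int_{E_i}v)\,n_i$. With small enough cells and accurate enough networks,
\[
\|\Pi v-v*\chi_\eta\|_{W^{1,\infty}(|y|\le R_N)}\le\eta\sup_{|y|\le R_N+1}|v|
\]
for all bounded Borel $v$. The functions $\phi_k=\Pi v_k$ are networks whose size does not depend on $k$ or $N$, and $\phi_N=0$.

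Let $d_k=\phi_k-v_k*\chi_\eta$. Applying the last bound to $v_{k+1}$ and to $v_{k+1}-v_k$ gives
\[
|d_{k+1}(y+hw)-d_k(y)|\le Ch\eta\qquad(|y|\le R_k,\ w\in\mathbb W(y)).
\]
The corresponding increment of $v_k*\chi_\eta$ is at most $Ch$. Hence the last condition of \eqref{adm} holds with a constant $H_0$ independent of $\eta$ and $N$. Summing \eqref{w11} over $k$ and using the upper density bound, we conclude that $\eps^{approx}\le C\eta^{1/(2d)}$ for all $N\ge N_0$, once the widths and the weight bounds are large enough in terms of $\eta$. \qed

\section{Proof of Lemma \ref{stab}}\label{A4}

Enlarge $\alpha$ so that it also bounds the actions of optimal paths from $D_n$. We use the notation of Appendix \ref{A1} with $k=n$, and we mark the quantities of the optimal path by a star.

\textbf{Step 1. An approximate Euler--Lagrange equation.} The vectors $\rho_j=a_j-I_j+p$ sum to zero. So for $t>0$ there is a perturbation with $\zeta_n=\zeta_N=0$ and $\dot\zeta_j=-t\rho_j$. It cannot lower the cost by more than $\epsilon$. Since $|\zeta_j|^2\le Th\sum_i|\dot\zeta_i|^2$, the bound \eqref{taylor} gives
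\[
-\epsilon\le(-t+Ct^2)\,h\sum_j|\rho_j|^2 .
\]
Taking $t=1/(2C)$ yields $h\sum_j|\rho_j|^2\le4C\epsilon$. In particular $\rho_j^*=0$.

\textbf{Step 2. Gr\"onwall's inequality.} Put $u_j=h\sum_{n\le i<j}|a_i-a_i^*|$. The dynamics give $|x_j-x_j^*|\le e^{\beta T}u_j$. We also have
\[
a_j-a_j^*=(p^*-p)+\rho_j+(I_j-I_j^*),\qquad|m_i-m_i^*|\le\beta|a_i-a_i^*|+C|x_i-x_i^*| .
\]
Since $\beta h\le\frac12$, the term $\beta h|a_j-a_j^*|$ coming from $I_j-I_j^*$ can be absorbed. This leaves $|a_j-a_j^*|\le2|p-p^*|+2|\rho_j|+Cu_j$. The discrete Gr\"onwall inequality and Step 1 give
\begin{equation}\label{gron}
\max_j|x_j-x_j^*|\le C\big(\tau_n|p-p^*|+\sqrt\epsilon\big).
\end{equation}

\textbf{Step 3. The initial momenta.} Apply \eqref{shift} to the given path with $z$ and to the optimal path with $-z$. Adding the two inequalities gives
\[
(p^*-p)\cdot z\le\epsilon+\Omega_z(x),\qquad\Omega_z(x)=\big(\tau_n^{-1}+c_1\big)|z|^2-\big[V_n(x+z)+V_n(x-z)-2V_n(x)\big].
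\]
Using the optimal path twice shows that $\Omega_z=\Omega_{-z}\ge0$ on $D_n$. Let $z_1,\dots,z_d$ be the coordinate vectors of length $s\tau_n$, and put $\omega_s=s^2+\sum_i\Omega_{z_i}$. Taking $z=\pm z_i$ gives $s\tau_n|p-p^*|\le d\epsilon+\omega_s(x)$. Together with \eqref{gron} and $2\sqrt\epsilon\le s+\epsilon/s$, this proves the pointwise bound.

\textbf{Step 4. Averaging.} By Lemma \ref{opt}, $V_n$ is $C$-Lipschitz on the $\tau_n$-neighborhood of $D_n$. Integrate its second difference in the direction $z_i$ along a chord of $D_n$ parallel to $z_i$. What remains is two integrals of first differences over intervals of length $|z_i|$, so the result is at most $C|z_i|^2$ in absolute value. The radius of $D_n$ is at least $\tau_n/C$. Hence the mean of $\Omega_{z_i}$ over $D_n$ is at most $C|z_i|^2/\tau_n\le Cs^2$. Since $\omega_s\ge0$, the upper density bound of Lemma \ref{transport} gives $\|\omega_s\|_n\le Cs^2$. \qed

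\end{document}
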